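# Limits of convex relaxation for multiple sparsity constrained control under state constraints, with application to rebalancing by staff

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies $L^0$ optimal control of linear time-invariant systems with an $\ell^0$ bound on the input, when some states must stay nonnegative. Ikeda, Sakurama, and Kashima proved that, without state constraints and under a normality assumption, this problem is equivalent to its convex relaxation. They left the state-constrained case open. We first give a necessary and sufficient condition on the relaxed optimal solutions for the relaxation to be exact. We then determine how far the two problems can differ. The feasible initial states of the relaxation form a compact convex set, whereas those of the sparse problem can have any analytic subset of $[0,1]$ as a slice. For every $\ell^0$ bound, there is a fixed rational nilpotent system for which this set is not Borel and feasibility is $\Sigma^1_1$-complete. Hence no algorithm and no Borel change of data reduces the sparse problem exactly to problems of the relaxed form, of any dimension. Finally, we characterize exactness for the staff rebalancing model with constant rates and give a two-station counterexample.

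**Index Terms:** convex relaxation, optimal control, sparse control, state constraints, undecidability

## I. Introduction

Sparse control limits the use of actuators in two ways. The $L^0$ norm measures how long inputs are active, and the $\ell^0$ norm counts how many are active at once. Both are nonconvex, so the usual approach is to replace them by the $L^1$ and $\ell^1$ norms and prove that nothing is lost. This was done for the $L^0$ norm in [2]; see [3] for a recent survey. Ikeda, Sakurama, and Kashima [1] treated both norms together and applied the result to the rebalancing of shared vehicles. Their supplementary material adds the motion of the staff, which brings a coupled input constraint and a nonnegativity constraint on states. It leaves open whether the equivalence survives.

Related equivalence theorems cover actuator scheduling [4], general Gramian metrics [5], and uncertain plants [6]. Necessary conditions under constraints at intermediate times appear in [7]. For constraints along the whole path, the closest results known to us are the sufficient conditions for lossless convexification in [8] and the one-sided Lyapunov theorem in [9]. Rounding [10] approximates any relaxed trajectory, but it may violate the constraints slightly.

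Negative results come from computability theory. Reachability over an unbounded horizon is undecidable for discrete-time linear systems with nonconvex input sets [11]; see [12] for the continuous-time question. It is also undecidable for constant-rate systems with obstacles [13] and for some hybrid automata over bounded time [14]. Systems with piecewise constant derivatives recognize arithmetical sets [15], and even some hyperarithmetical sets beyond them [16], in finite time. The continuous-time constructions rely on obstacles or state-dependent switching rules. The problem of [1] has neither: it has one linear equation, a fixed horizon, and a convex state constraint.

This paper answers the question of [1] for time-invariant data.

1. The relaxation is exact if and only if some relaxed optimum mixes only binary inputs that would keep all active constraints active (Theorem 1).
2. For rational data, the rational slices of the set of feasible initial states that lie in the unit cube are exactly the effectively analytic subsets of the cube (Theorem 2). This is the main result. It shows that the method of [1] cannot be rescued by adding states or inputs to the convex problem. Even an oracle for all such convex problems does not decide the sparse problem (Corollary 1).
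3. In the staff model, the coupled input constraint never destroys exactness (Theorem 3). The state constraint can destroy both the existence of an optimum and feasibility (Theorem 4).

Theorem 2 borrows geometric acceleration of time from [15], Cantor-set coding of tapes from [17], and recurrence as a source of $\Sigma^1_1$-hardness from [18]. Carrying a square along with a number to prevent convex mixing also appears in [19]. Our contribution is to realize these devices with linear dynamics and nonnegativity, and to obtain both nondeterminism and recurrence from the $\ell^0$ bound.

Section II collects notation and cited facts, and Section III states the problem. Section IV proves the criterion and the main result. Section V treats the staff model, and Section VI concludes.

## II. Mathematical Preliminaries

For $u\in\mathbb R^m$, let $\|u\|_{\ell^0}$ be the number of nonzero entries and $\|u\|_{\ell^1}\triangleq\sum_j|u_j|$. For a measurable function on $[0,T]$, let $\|u\|_{L^p}\triangleq\int_0^T\|u(t)\|_{\ell^p}dt$ for $p=0,1$. Statements about controls hold almost everywhere (a.e.). We write $e_i$ for a unit vector and $|E|$ for Lebesgue measure. The bracket $[\,\cdot\,]$ is $1$ if the enclosed statement holds and $0$ otherwise. Recall that a Lipschitz function vanishing a.e. on a measurable set has zero derivative a.e. on that set.

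We use Lyapunov's theorem in the following form [20, Ch. 16]. Let $E\subset[0,T]$ be measurable, $W$ a finite set, $u:E\to\operatorname{conv}W$ measurable, and $G$ an integrable matrix function. Then some measurable $\tilde u:E\to W$ satisfies $\int_EG\tilde u=\int_EGu$.

A set is *analytic* if it is the projection of a Borel set in a product of Polish spaces. A condition is *arithmetical* if it is built from computable predicates by finitely many integer quantifiers. A set is *effectively analytic*, or $\Sigma^1_1$, if it has the form $\{a:\exists f\in\mathbb N^{\mathbb N}\ \varphi(a,f)\}$ with $\varphi$ arithmetical. We need three standard facts [21, Chs. 3–4], [22, Ch. 16].

**(F1)** Let $S\subset[0,1]^d$ be effectively analytic. Put $\Sigma\triangleq\{0,\dots,7\}^d\times\{0,1\}$, and let $\delta(\epsilon)$ be the first component of $\epsilon\in\Sigma$. There is a decidable set $R$ of finite words over $\Sigma$ such that
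$$S=\Big\{\sum_{j\ge0}8^{-j-1}\delta(\epsilon_j):\ \epsilon_0\epsilon_1\cdots\text{ has infinitely many prefixes in }R\Big\}.$$
This is Kleene's normal form for the base-8 expansions of points of $S$. The second components spell the witness $f$ as $0^{f(0)}10^{f(1)}1\cdots$. A word is in $R$ if it completes a block and all tests of the normal form on the completed blocks succeed.

**(F2)** There is an effectively analytic $S^*\subset[0,1]^2$ whose sections $\{a:(a,c)\in S^*\}$ include every analytic subset of $[0,1]$. Some of these subsets are not Borel.

**(F3)** There is a $\Sigma^1_1$-complete set $E^*\subset\mathbb N$. It is not decidable relative to any arithmetical oracle.

## III. Problem Formulation

### A. System Description

Given $A\in\mathbb R^{n\times n}$, $B\in\mathbb R^{n\times m}$, $T>0$, and $I\subset\{1,\dots,n\}$, consider
$$\dot x=Ax+Bu,\qquad x(0)=x_0,\qquad x(T)=x_d,\tag{1}$$
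$$x_i(t)\ge0\qquad\forall i\in I,\ \forall t\in[0,T].\tag{2}$$
For $\beta\in\{1,\dots,m\}$, define
$$P_0\triangleq\{u\in[0,1]^m:\|u\|_{\ell^0}\le\beta\},\qquad P_1\triangleq\{u\in[0,1]^m:\|u\|_{\ell^1}\le\beta\}.$$
With $W\triangleq P_1\cap\{0,1\}^m$, we have $W\subset P_0\subset P_1=\operatorname{conv}W$.

### B. Main Problem

**Problem 1.** Minimize $\|u\|_{L^0}$ subject to (1), (2), and $u(t)\in P_0$.

For $I=\emptyset$, this is the time-invariant case of [1, Problem 3].

**Remark 1.** Constraints $Lx\ge0$ can be put in the form (2) by appending $Lx$ to the state. The new dynamics matrix is $\begin{bmatrix}A&0\\LA&0\end{bmatrix}$, and its $k$th power vanishes whenever $A^k=0$.

## IV. Analysis

The convex relaxation is the following.

**Problem 2.** Minimize $\|u\|_{L^1}$ subject to (1), (2), and $u(t)\in P_1$.

With all other data fixed, let $\mathcal X_0$ and $\mathcal X_1$ be the sets of $x_0$ for which Problems 1 and 2, respectively, are feasible. The $P_1$-valued controls form a weakly compact convex set. Hence $\mathcal X_1$ is compact and convex, and Problem 2 has a solution whenever it is feasible.

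We call the relaxation *exact* if the two problems have a common optimal solution and the same optimal value. For controls in $[0,1]^m$ we have $\|u\|_{L^1}\le\|u\|_{L^0}$, with equality precisely for binary controls. Thus the relaxation is exact if and only if Problem 2 has a binary optimal solution.

### A. Condition for Exactness

We first show that a control can be made discrete if the change is invisible to the active constraints.

**Lemma 1 (discreteness).** Let $u:[0,T]\to[0,1]^m$ and $x$ satisfy (1) and (2). Let $E_1,E_2,\dots$ be disjoint measurable subsets of $[0,T]$, and let $W_1,W_2,\dots\subset[0,1]^m$ be finite. Suppose that, for a.e. $t\in E_j$, we have $u(t)\in\operatorname{conv}W_j$ and
$$e_i^\top A^kB(w-w')=0\qquad\forall k\ge0,\ \forall w,w'\in W_j\tag{3}$$
for every $i\in I$ with $x_i(t)=0$. Then there is a control $\tilde u$ satisfying (1), (2), and $\int_0^T\tilde u=\int_0^Tu$ that takes values in $W_j$ on $E_j$ and equals $u$ elsewhere.

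*Proof.* Let $\Gamma>0$ bound $\|e^{As}B(w-w')\|$ for $s\in[0,T]$ and $w,w'\in[0,1]^m$. Put $J(t)\triangleq\{i\in I:x_i(t)=0\}$. By continuity, each $t$ lies in an interval $L$, the intersection of $[0,T]$ with a rational interval, such that
$$2\Gamma|L|\le x_i(s)\qquad\forall s\in L,\ \forall i\in I\setminus J(t).$$
There are countably many pairs $(L,J(t))$. After subdividing the sets $E_j$, we may therefore assume that one pair $(L_j,J_j)$ serves for all $t\in E_j$.

Lyapunov's theorem gives $\tilde u:E_j\to W_j$ with
$$\int_{E_j}(\tilde u-u)\,ds=0,\qquad\int_{E_j}e^{-As}B(\tilde u-u)\,ds=0.$$
The new trajectory is $\tilde x=x+\sum_j\Delta_j$, where
$$\Delta_j(t)\triangleq\int_{E_j\cap[0,t]}e^{A(t-s)}B(\tilde u-u)\,ds.$$
Each $\Delta_j$ vanishes outside $L_j$ and at $T$, so (1) holds. By (3), its $i$th component vanishes identically if $i\in J_j$.

Fix $t$ and $i\in I$. Only indices with $t\in L_j$ and $i\notin J_j$ contribute to $\tilde x_i(t)-x_i(t)$. The corresponding sets $E_j$ are disjoint and lie within distance $x_i(t)/(2\Gamma)$ of $t$. Hence $|\tilde x_i(t)-x_i(t)|\le x_i(t)$, which gives (2). ∎

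Define
$$W(x)\triangleq\{w\in W:\ e_i^\top A^k(Ax+Bw)=0\ \text{ for all }k\ge0\text{ and all }i\in I\text{ with }x_i=0\}.$$
These are the binary inputs that, held constant from the state $x$, keep every active constraint active forever.

**Theorem 1 (exactness).**

(i) The relaxation is exact if and only if Problem 2 has an optimal solution with $u(t)\in\operatorname{conv}W(x(t))$ a.e.

(ii) The two problems have the same nonempty solution set and the same optimal value if and only if the relaxation is exact and Problem 2 has a unique solution.

(iii) If some feasible control of Problem 2 satisfies $x_i(t)>0$ a.e. for all $i\in I$, then Problem 1 is feasible and its infimum equals the optimal value of Problem 2.

*Proof.* (i) Let $u$ be a binary optimal solution. Fix $i\in I$ and $w\in W$, and put
$$E\triangleq\{t:x_i(t)=0,\ u(t)=w\},\qquad\phi_k(t)\triangleq e_i^\top A^k(Ax(t)+Bw).$$
A.e. on $E$ we have $\phi_0=\dot x_i=0$ and $\phi_{k+1}=\dot\phi_k$. Each $\phi_k$ is Lipschitz, so by induction all of them vanish a.e. on $E$. Hence $u(t)\in W(x(t))$ a.e.

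Conversely, partition $[0,T]$ according to the value of $W(x(t))$. Condition (3) holds on each part, so Lemma 1 gives a feasible binary control with the same $L^1$ norm.

(ii) If the optimal values agree, the solutions of Problem 1 are precisely the binary solutions of Problem 2. The solution set of Problem 2 is convex, so it can consist entirely of binary controls only if it is a singleton. Both directions follow.

(iii) Mix an optimal solution with the strictly feasible control, giving the latter a small positive weight. The mixture has no active constraint a.e., so Lemma 1 makes it binary at the same cost. Let the weight tend to zero. ∎

**Remark 2.** The proof uses only $W\subset\{0,1\}^m$ and $W\subset P_0\subset P_1=\operatorname{conv}W$. It also applies when some coordinates of $x(T)$ are free.

### B. Nonexistence of a Convex Reformulation

If $\beta=m$, then $\mathcal X_0=\mathcal X_1$ trivially. If $I=\emptyset$, the same equality follows from Lemma 1. Thus each of the two constraints alone leaves $\mathcal X_0$ compact and convex. Our main result describes their joint effect.

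**Theorem 2 (universality).** Let $\beta\ge1$ and $S\subset[0,1]^d$. There exist $I$ and rational $A,B,T,x_d,\bar x$ such that
$$S=\{a\in\mathbb R^d:(a,\bar x)\in\mathcal X_0\}\tag{4}$$
if and only if $S$ is effectively analytic. In that case one can take $T=1$ and $A^3=0$, and even $A^2=0$ if $\beta\ge2$.

We prepare two lemmas. A *machine* has a finite state set $Q$, a set $Q_{\rm a}\subset Q$ of accepting states, an initial state $q_0\in Q_{\rm a}$, and registers $r_1,\dots,r_N\in[0,\frac13]\cup[\frac23,1]$, initially zero. Put $\operatorname{top}(r)\triangleq([r_i\ge\frac23])_{i\le N}$. On reading a letter $\epsilon\in\Sigma$, the configuration $C=(q,r)$ becomes
$$C^\epsilon\triangleq\big(F(q,\epsilon,\operatorname{top}(r)),\ \psi_{q,1}(r_1),\dots,\psi_{q,N}(r_N)\big).$$
Here $F$ is a transition table and each $\psi_{q,i}$ is a rational affine map. The registers must stay in their range along every run. A run is *accepting* if it visits $Q_{\rm a}$ infinitely often.

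**Lemma 2.** Let $R$ be a decidable set of words. There is a machine whose run on $\epsilon_0\epsilon_0\epsilon_0\epsilon_1\epsilon_1\epsilon_1\cdots$ is accepting if and only if $\epsilon_0\epsilon_1\cdots$ has infinitely many prefixes in $R$.

*Proof.* First take a finite automaton with binary stacks that reads one letter per step. Stacks operated in parallel form a stack over any finite alphabet, and two such stacks form a Turing tape. Incoming letters are pushed onto one of two buffer stacks. Meanwhile, a simulated Turing machine repeatedly exchanges the buffers, empties the inactive one onto its tape, and tests all new prefixes for membership in $R$. It passes through an accepting state once for each success.

Encode a stack $(s_1,s_2,\dots)$, padded with zeros, by $r=\sum_j2s_j3^{-j}$. Pushing a bit $s$ is the map $r\mapsto(r+2s)/3$, and popping a known bit $s$ is $r\mapsto3r-2s$. Replace each step by three: record the letter and the top bits in the state, update the stacks, and wait. Finally, start from an accepting copy of the initial state that is never revisited. ∎

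We represent a configuration by a family of pulses. Introduce a finite set $\Lambda$ of *channels*, where channel $l$ has a *width* $\pi_l(C)\in[0,1]$:

- one channel for each $q\in Q$, of width $1$ if $q$ is the current state and $0$ otherwise;
- three channels of constant widths $\frac13,\frac12,\frac23$;
- for each register, three channels of widths $r_i$, $r_i/2$, and $(1+r_i)/2$.

For $s\ge0$, define $\omega^C(s)\in\{0,1\}^\Lambda$ by $\omega^C_l(s)\triangleq[s<\pi_l(C)]$. The next lemma expresses the successor's widths and their squares through moments of this signal.

**Lemma 3.** For each $l\in\Lambda$ there is $g_l:\{0,1\}^\Lambda\times\Sigma\to\mathbb Q$ with $g_l(0,\epsilon)=0$ such that, for every reachable $C$ and every $\epsilon$,
$$\int_0^1g_l(\omega^C(s),\epsilon)\,(1,2s)\,ds=\Big(\frac{\pi'}2,\ 2\pi'+\frac{\pi'^2}4\Big),\qquad\pi'\triangleq\pi_l(C^\epsilon).\tag{5}$$

*Proof.* Let $\mathcal M$ be the rational vector space of maps $C\mapsto\int_0^1g(\omega^C(s))(1,2s)\,ds$ with $g:\{0,1\}^\Lambda\to\mathbb Q$. The choice $g(\omega)=\omega_l$ gives $(\pi_l,\pi_l^2)\in\mathcal M$.

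The constant channels therefore give all constant rational vectors. The channels of widths $r_i$ and $r_i/2$ give $(r_i,0)$ and $(0,r_i^2)$. The channel of width $(1+r_i)/2$ then gives $(0,r_i)$.

For $s\in[\frac13,\frac23)$, the channels of widths $r_1,\dots,r_N$ display $\operatorname{top}(r)$. The constant channels identify the intervals $[\frac13,\frac12)$ and $[\frac12,\frac23)$, whose moment vectors $(\frac16,\frac5{36})$ and $(\frac16,\frac7{36})$ are independent. Hence $\mathcal M$ contains every $\mathbb Q^2$-valued function of $\operatorname{top}(r)$.

For fixed $q$ and $\epsilon$, the width $\pi'$ is either a rational-valued function of $\operatorname{top}(r)$ or a rational affine function of one register. So some $g_{l,q,\epsilon}$ realizes the right side of (5) whenever the current state is $q$. Set $g_l(\omega,\epsilon)\triangleq\sum_q\omega_qg_{l,q,\epsilon}(\omega)$. ∎

*Proof of Theorem 2.* The set $P_0$ is closed and its rational points are dense. Hence Problem 1 is feasible if and only if there is a sequence of $P_0$-valued step functions $u^k$, with rational values and breakpoints, such that $\|u^{k+1}-u^k\|_{L^1}\le2^{-k}$ and the violations of the terminal and state constraints tend to zero. For rational system data, this is an arithmetical condition on $x_0$ and the sequence. Thus $\mathcal X_0$ and the set (4) are effectively analytic.

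Conversely, let $S$ be effectively analytic. Take $R$ from (F1), the machine from Lemma 2, and the functions $g_l$ from Lemma 3. Until Step 5 we assume $\beta=1$.

*Step 1: The system.* A *mode* is a tuple
$$\mu=(c,\omega,\epsilon,b)\in\mathbb Z_3\times\{0,1\}^\Lambda\times\Sigma\times\{0,1\}^3\quad\text{with }(c,\omega)\ne(0,0).$$
There is one input $u_\mu$ for each mode and one input $u'_\sigma$ for each $\sigma\in\Sigma$. For a function $\varphi$ of the mode, write $\langle\varphi\rangle\triangleq\sum_\mu\varphi(\mu)u_\mu$. Put
$$U_1\triangleq\langle[c=1]\rangle,\qquad U_2\triangleq\langle[c=2]\rangle,\qquad U_0\triangleq1-U_1-U_2.$$
These are nonnegative and sum to one. Let $M\triangleq1+\max_{l,\omega,\epsilon}|g_l(\omega,\epsilon)|$. For $i\in\mathbb Z_3$, $l\in\Lambda$, and $\sigma\in\Sigma$, the dynamics and state constraints are
$$
\begin{aligned}
&\ddot y_i=8U_i-6U_{i-1}+U_{i-2},&&y_i\ge0,\\
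&\ddot z_{i,l}=\big\langle[c=i]\,\omega_l-[c=i-1]\,g_l(\omega,\epsilon)\big\rangle,&&|z_{i,l}|\le My_i,\\
&\dot\alpha_\sigma=\big\langle[\epsilon=\sigma]\big([c=0]-\tfrac23[c\ne0]\big)\big\rangle,&&\alpha_\sigma\ge0,\\
&\dot\chi=\big\langle5[c=1]-8[c\ne1]\big\rangle,\\
&\dot\eta_\sigma=u'_\sigma-\alpha_\sigma+\langle[\epsilon=\sigma]\,b_1\rangle,&&|\eta_\sigma|\le\chi,\\
&\dot\zeta=\langle2b_2-1\rangle,\qquad\dot\rho=-\Big\langle b_3\sum_{q\in Q_{\rm a}}\omega_q\Big\rangle,&&|\zeta|\le\rho,\\
&\dot p=-\tfrac12\big\langle[c=0]\,\delta(\epsilon)\big\rangle.
\end{aligned}
$$
Here $y$ is a clock and $z$ passes a configuration to its successor. The states $\alpha,\chi,\eta$ force the choice of a single letter, and $\zeta,\rho$ force acceptance. The state $p\in\mathbb R^d$ compares the chosen digits with $a$.

Put $t_k\triangleq1-2^{-k}$ and $h_k\triangleq2^{-k-2}$. *Phase $k$* is the interval $[t_k,t_{k+1})$, of length $2h_k$. Its first half is its *work slot*. If $3$ divides $k$, its second half is an *idle slot*.

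Let $i=k\bmod3$. We say that the state *encodes $C$ at $t_k$* if, at that time,
$$
\begin{aligned}
&(y_i,\dot y_i)=(16h_k^2,-16h_k),\qquad(y_{i+1},\dot y_{i+1})=(8h_k^2,4h_k),\\
&(z_{i,l},\dot z_{i,l})=(\tau_l^2/2,-\tau_l),\qquad\tau_l\triangleq h_k\pi_l(C),
\end{aligned}\tag{6}
$$
and all other components of $y,\dot y,z,\dot z$ vanish. The initial state encodes $C_0=(q_0,0)$ and has $\chi=2$, $\rho=\frac14$, $p=a$, and $\alpha=\eta=\zeta=0$. All these states must be zero at $T=1$.

*Step 2: One phase.* Let $u$ be feasible for Problem 1, and suppose that the state encodes a reachable configuration $C$ at $t_k$. By (6),
$$y_i(t_{k+1})=-\int_{t_k}^{t_{k+1}}(t_{k+1}-t)(8-\ddot y_i)\,dt.$$
We have $\ddot y_i\le8$, with equality only if $U_i=1$. Since $y_i(t_{k+1})\ge0$, it follows that $U_i=1$ throughout the phase. In particular, only modes with $c=i$ are used.

The accelerations of $y_i,y_{i+1},y_{i+2}$ are then $8,-6,1$. Their position–velocity pairs at $t_{k+1}$ are $(0,0)$, $(4h_k^2,-8h_k)$, and $(2h_k^2,2h_k)$, as (6) requires for $k+1$. During the phase,
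$$y_i=4(t_{k+1}-t)^2,\qquad y_{i+1}\ge4h_k^2,\qquad y_{i+2}\ge0.\tag{7}$$

The constraint $|z_{i,l}|\le My_i$ now forces $z_{i,l}=\dot z_{i,l}=0$ at $t_{k+1}$. Put $\xi(s)\triangleq\langle\omega_l\rangle(t_k+s)\in[0,1]$, which is the acceleration of $z_{i,l}$. By (6), we get $\int_0^{2h_k}\xi\,ds=\tau_l$ and $\int_0^{2h_k}s\xi\,ds=\tau_l^2/2$. Therefore
$$\int_0^{2h_k}(s-\tau_l)\big(\xi(s)-[s<\tau_l]\big)\,ds=0.$$
The integrand is nonnegative, so $\xi(s)=[s<\tau_l]$.

At most one input is nonzero at a time, and the channel of the current state has width one. We conclude the following.

- Outside an idle slot, exactly one input is nonzero. It is a mode input, it equals $1$, and its mode has $\omega=\omega^C((t-t_k)/h_k)$.
- On an idle slot all mode inputs vanish, because no mode has $(c,\omega)=(0,0)$.

Suppose further that a single letter $\epsilon$ is used on the work slot. Write $g(s)=g_l(\omega^C(s),\epsilon)$. By (5), at $t_{k+1}$ we have
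$$\dot z_{i+1,l}=-h_k\int_0^1g\,ds=-h_{k+1}\pi',\qquad z_{i+1,l}=-h_k^2\int_0^1(2-s)g\,ds=\tfrac12(h_{k+1}\pi')^2.$$
Since $z_{i+2,l}$ stays at zero, the state encodes $C^\epsilon$ at $t_{k+1}$.

*Step 3: Feasibility implies $a\in S$.* Let $k=3j$. Suppose that at $t_k$ the state encodes a reachable configuration, $\alpha=0$, and $\chi=8h_k$. This holds for $j=0$.

By Step 2, $\chi$ falls to zero on the work slot and stays there on the idle slot. On the idle slot we thus have $\eta_\sigma=0$, and hence $u'_\sigma=\alpha_\sigma$ for every $\sigma$. There, $\alpha_\sigma$ is the time for which the letter $\sigma$ was used in the work slot. The $\ell^0$ bound allows only one nonzero $u'_\sigma$, so a single letter $\epsilon_j$ was used.

Apply Step 2 to the next two phases in turn. In these phases, using a letter $\sigma\ne\epsilon_j$ would make $\alpha_\sigma$ negative, so the letter remains $\epsilon_j$. The two phases have lengths $h_k$ and $h_k/2$. At $t_{k+3}$ we therefore have
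$$\alpha_{\epsilon_j}=h_k-\tfrac23\cdot\tfrac32h_k=0,\qquad\chi=5h_k-4h_k=8h_{k+3}.$$
By induction, the trajectory follows the run on $\epsilon_0\epsilon_0\epsilon_0\epsilon_1\epsilon_1\epsilon_1\cdots$. The condition $p(1)=0$ gives
$$a=\sum_j\tfrac12h_{3j}\,\delta(\epsilon_j)=\sum_j8^{-j-1}\delta(\epsilon_j).$$

If the run were not accepting, $\rho$ would be constant near $t=1$, and hence zero there. Then $\zeta$ would vanish near $t=1$. This is impossible, since $|\dot\zeta|=1$ on every work slot. So the run is accepting, and $a\in S$ by Lemma 2 and (F1).

*Step 4: Every $a\in S$ is feasible.* Choose $\epsilon_0\epsilon_1\cdots$ as in (F1), and let $C_0,C_1,\dots$ be the accepting run on the tripled word. Let $H\ge\frac14$ be the sum of $h_k$ over those $k$ for which $C_k$ has an accepting state.

On the idle slot of phase $3j$, set $u'_{\epsilon_j}=h_{3j}$ and all other inputs to zero. At any other time $t$ in phase $k$, put $j=\lfloor k/3\rfloor$ and distribute unit weight over the eight modes
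$$\big(k\bmod3,\ \omega^{C_k}((t-t_k)/h_k),\ \epsilon_j,\ b\big),\qquad b\in\{0,1\}^3.\tag{8}$$
Use product weights under which $b_1,b_2,b_3$ have means $\alpha_{\epsilon_j}(t)$, $\frac12$, and $1/(4H)$. This is well defined because $\alpha$ does not depend on $b$ and its components lie in $[0,\frac14]$.

The calculations of Steps 2 and 3 show that the state encodes $C_k$ at $t_k$ and that (7) holds. In phase $k$,
$$z_{i,l}=\tfrac12\max(t_k+\tau_l-t,0)^2\le\tfrac18y_i,\qquad|z_{i+1,l}|\le2Mh_k^2\le My_{i+1},\qquad z_{i+2,l}=0.$$
We also have $\alpha\ge0$, $\chi\ge0$, and $\eta=\zeta=0$. Moreover, $\chi>0$ a.e. outside the idle slots. Since the run is accepting, $\rho>0$ on $[0,1)$. The choice of $H$ and of the digits gives $\rho(1)=0$ and $p(1)=0$, and the other states are $O(h_k)$ in phase $k$. Hence all state and endpoint constraints hold.

The bits $b$ affect only $\eta,\zeta,\rho$, and the constraints on these states are strict a.e. outside the idle slots. Apply Lemma 1, in the coordinates of Remark 1, to the intervals on which the eight modes (8) are fixed, with $W_j$ their unit vectors. The resulting control has only one nonzero input at a time, so it is feasible for Problem 1.

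*Step 5: The constant term and general $\beta$.* For $\beta=1$, represent the constant in $U_0$ by a state with zero derivative and boundary values $1$. Then $A^3=0$.

For $\beta\ge2$, add instead $\beta-1$ inputs, each driving its own integrator from $0$ to $1$. These inputs must equal $1$ a.e., which leaves room for only one other nonzero input. Use one of them as the constant in $U_0$. Then $A^2=0$.

Finally, apply Remark 1. No state constraint involves $p$, so the initial state has the form $(a,\bar x)$ with $\bar x$ rational. ∎

**Corollary 1 (no convex reformulation).** For every $\beta\ge1$, there are fixed $I$ and rational $A,B,x_d$, with $A$ nilpotent and $T=1$, such that the following hold.

(i) Every analytic subset of $[0,1]$ is the slice of $\mathcal X_0$ along some line parallel to $e_1$. In particular, $\mathcal X_0$ is not Borel.

(ii) No Borel map assigns to each $x_0$ an instance of Problem 2, of any dimensions, that is feasible exactly when $x_0\in\mathcal X_0$.

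(iii) Membership of rational points in $\mathcal X_0$ is $\Sigma^1_1$-complete. It remains undecidable with an oracle that tells whether any rational instance of Problem 2 has a feasible control of cost at most a given rational number.

*Proof.* Apply Theorem 2 to
$$S=\{(a,\tfrac{1+c}2):(a,c)\in S^*\}\cup\{(2^{-k},0):k\in E^*\}.$$
Then (i) follows from (F2).

The instances of Problem 2 form a countable union of finite-dimensional parameter spaces. In each of them, the feasible instances form a closed set, by weak compactness. Their preimage under a Borel map is Borel, so (i) implies (ii).

In (iii), membership in $\Sigma^1_1$ was shown at the start of the proof of Theorem 2, and $k\mapsto(2^{-k},0,\bar x)$ reduces $E^*$ to $\mathcal X_0$. By weak compactness, the oracle answers yes if and only if, for every $k$, some rational $P_1$-valued step function violates the constraints and the cost bound by less than $2^{-k}$. This condition is arithmetical, so (F3) applies. ∎

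The next result shows that the condition $A^2=0$ in Theorem 2 cannot be improved to $A=0$. It is related to the linear programming methods for constant-rate systems in [23].

**Proposition 1.** If $A=0$ and the data are rational, feasibility of Problem 1 is decidable.

*Proof.* For $J\subset I$, put $K_J\triangleq\operatorname{conv}\{u\in P_0:(Bu)_i=0\ \forall i\in J\}$. This is a computable rational polytope with vertices in $P_0$. We may assume that $x_0$ and $x_d$ satisfy (2). We claim that Problem 1 is feasible if and only if there are $J$ and $u',u''\in K_J$ with
$$x_0+\tfrac T2B(u'+u'')=x_d,\qquad\big(x_0+\tfrac T2Bu'\big)_i>0\quad\forall i\in I\setminus J.$$
This condition is decidable by linear programming.

Given a feasible control, take $J=\{i\in I:x_i\equiv0\}$ and
$$u'=\frac2{T^2}\int_0^T(T-t)u\,dt,\qquad u''=\frac2{T^2}\int_0^Ttu\,dt.$$
Then $x_0+\frac T2Bu'$ is the time average of $x$, so the condition holds. Conversely, use $u'$ and $u''$ on the two halves of $[0,T]$. Only constraints in $J$ can be active on $(0,T)$, so Lemma 1 applies with the vertices of $K_J$. ∎

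**Remark 3.** Theorem 2 concerns constraints that must hold exactly. Its systems have no strictly feasible trajectory, and Theorem 1(iii) shows that this is unavoidable at points of $\mathcal X_1\setminus\mathcal X_0$. They have many inputs, and we do not claim that they are mobility networks. We also do not impose the normality assumption [1, Assumption 1]. The mobility model itself never satisfies that assumption, because it conserves the total number of vehicles.

## V. Application to Rebalancing of Mobility Networks

### A. Problem Formulation

We take the model from the supplementary material of [1], with constant positive rates. For stations $i\ne j$, let $f_{ij}$ be the amount of vehicles traveling from $j$ to $i$, and let $v_i$ be the amount parked at $i$. Hatted variables describe the car of staff team $k$. The dynamics are
$$
\begin{aligned}
\dot f_{ij}&=-\gamma_{ij}f_{ij}+g_{ij}+\sum_ku_{ij,k},&\dot v_i&=\sum_{j\ne i}\Big(\gamma_{ij}f_{ij}-g_{ji}-\sum_ku_{ji,k}\Big),\\
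\dot{\hat f}_{ij,k}&=-\hat\gamma_{ij,k}\hat f_{ij,k}+\hat u_{ij,k},&\dot{\hat v}_{i,k}&=\sum_{j\ne i}\big(\hat\gamma_{ij,k}\hat f_{ij,k}-\hat u_{ji,k}\big).
\end{aligned}
$$
The demand $g_{ij}$ is constant or, under pricing, a fixed linear function of $v$. The initial state is given and nonnegative. The terminal vehicle state $(v,f)(T)$ is prescribed, and the terminal staff state is free.

**Problem 3.** Minimize $\|u\|_{L^0}+\|\hat u\|_{L^0}$ subject to these conditions and, for all $i,j,k$,
$$0\le u_{ij,k}\le\hat u_{ij,k}\le1,\qquad\|\hat u_k(t)\|_{\ell^0}\le1,\qquad\hat v_{i,k}(t)\ge0.$$

Its relaxation replaces $L^0$ and $\ell^0$ by $L^1$ and $\ell^1$.

### B. Analysis

**Theorem 3 (staff model).** The relaxation of Problem 3 is exact if and only if it has an optimal solution such that, for a.e. $t$ and all $i,k$,
$$\hat v_{i,k}(t)=0\ \Longrightarrow\ \hat f_{ij,k}(t)=0\quad\forall j\ne i.\tag{9}$$
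If the constraints $\hat v_{i,k}\ge0$ are dropped, the relaxation is exact whenever it is feasible.

*Proof.* The relaxed input set of a team is a simplex with binary vertices. At a vertex the team rests, drives on one route alone, or drives on one route with a vehicle. Hence Theorem 1 applies by Remark 2, after a constant state is added for the demand. With $I=\emptyset$ this gives the last assertion.

Suppose that $\hat v_{i,k}=0$ at a state $x$ of a feasible trajectory, and let $w\in W(x)$. Under the constant input $w$, the arrival rate of team $k$ at $i$ equals its departure rate forever. If the departure rate were $1$, the team would send nothing toward $i$, so the arrival rate would decay to zero. Hence both rates are $0$. Since $\hat f\ge0$, all $\hat f_{ij,k}$ vanish at $x$. By Theorem 1(i), exactness therefore implies (9).

Conversely, assume (9). A.e. on the set where $\hat v_{i,k}=0$, the derivatives of $\hat v_{i,k}$ and $\hat f_{ij,k}$ vanish. Thus $\hat u_{ij,k}=\hat u_{ji,k}=0$ there for all $j$. The control is then a convex combination of vertices with the same zero entries. These vertices belong to $W(x(t))$, and Theorem 1(i) applies. ∎

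Condition (9) says that, once a team has set out for a station, that station is empty of its staff only on a null set of times.

### C. Example

Take two stations, one team, no customers, all rates equal to $1$, and any $T>0$. The team starts on its way to station 1, so $\hat f_{12}(0)=1$ and the other staff states are zero. The initial vehicle state is arbitrary. For $\theta\in(0,T]$, let the target be the vehicle state reached by the reference control
$$u^\theta_{21}=\hat u^\theta_{21}=e^{-t}\cosh\min(t,\theta),\qquad\hat u^\theta_{12}=[t<\theta]\,e^{-t}\sinh t,\qquad u^\theta_{12}=0.$$

**Theorem 4 (nonequivalence).** In this example the relaxation is feasible, but none of its optimal solutions is feasible for Problem 3. If $\theta<T$, Problem 3 is feasible and its infimum equals the relaxed optimal value, but the infimum is not attained. If $\theta=T$, Problem 3 is infeasible.

*Proof.* Put $D_1(t)\triangleq\int_0^t\hat u_{21}$, $D_2(t)\triangleq\int_0^t\hat u_{12}$, and $(K\phi)(t)\triangleq\int_0^te^{s-t}\phi(s)\,ds$. Then
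$$\hat v_1=1-e^{-t}+KD_2-D_1,\qquad\hat v_2=KD_1-D_2.$$
Both vanish identically for $\bar D_1\triangleq\int_0^te^{-s}\cosh s\,ds$ and $\bar D_2\triangleq\int_0^te^{-s}\sinh s\,ds$. The reference control has $D_2^\theta(t)=\bar D_2(\min(t,\theta))$. It satisfies $\hat v_1\equiv0$, $\hat v_2\ge0$, and $\hat u_{12}+\hat u_{21}\le1$, so it is feasible for the relaxation.

Take any feasible control of the relaxation, and put $d_i\triangleq D_i-\bar D_i$. The state constraints give $d_1\le Kd_2$ and $d_2\le Kd_1$. The operator $K$ preserves order and has norm less than one on $C[0,T]$. Iterating gives $D_i\le\bar D_i$.

The derivative of $v_2+f_{21}$ is $u_{21}-u_{12}$, so the terminal condition gives
$$D_1(T)\ge\int_0^Tu_{21}\,dt\ge D_1^\theta(T).$$
Together with $\hat v_1(T)\ge0$, this yields
$$(KD_2)(T)\ge(KD_2^\theta)(T).\tag{10}$$

The relaxed cost is at least $2D_1^\theta(T)+D_2(T)$, while the reference control costs $2D_1^\theta(T)+\bar D_2(\theta)$. An optimal solution therefore has $D_2(T)\le\bar D_2(\theta)$. Since $D_2$ is nondecreasing and $D_2\le\bar D_2$, we get $D_2\le D_2^\theta$. If $\theta=T$, this last inequality holds for every feasible control.

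By (10), $D_2=D_2^\theta$. On $[0,\theta]$ we then have $K\bar D_1=D_2\le KD_1$, which forces $D_1=\bar D_1$ there. So $\hat u_{12}$ and $\hat u_{21}$ are both positive on $(0,\theta)$, and the $\ell^0$ bound is violated. This proves the first and last assertions.

Now let $\theta<T$. We construct a strictly feasible control. Choose a bounded function $\psi$, supported in $[(\theta+T)/2,T]$, with the same integrals against $1$ and $e^t$ as $u^\theta_{21}$. For $0<\lambda'<\lambda<1$, set
$$\hat u_{21}=\lambda e^{-t}\cosh t,\quad\hat u_{12}=\lambda'e^{-t}\sinh t,\quad u_{21}=\lambda u_{21}^\theta+(1-\lambda)\psi,\quad u_{12}=0.$$
The vehicles reach the target, since their terminal state depends on $u_{21}$ only through those two integrals. On $[(\theta+T)/2,T]$ we have $0<u^\theta_{21}<e^{-t}\cosh t$ with uniform margins. Hence $0\le u_{21}\le\hat u_{21}$ for $\lambda$ close to $1$.

Choose $\lambda'$ with $(\lambda-\lambda')T<1-\lambda$. Since $K\bar D_2\le T(1-e^{-t})$, for $t>0$ we have
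$$\hat v_1=(1-\lambda)(1-e^{-t})-(\lambda-\lambda')K\bar D_2>0,\qquad\hat v_2=(\lambda-\lambda')\bar D_2>0.$$
By Theorem 1(iii), Problem 3 is feasible and its infimum equals the relaxed optimal value. A minimizer would be a binary optimal solution of the relaxation, which we have excluded. ∎

## VI. Conclusion

For linear time-invariant systems with nonnegative states, we have characterized when the $L^1/\ell^1$ relaxation of the $L^0/\ell^0$ problem is exact. We have also shown that the $\ell^0$ bound and the state constraint together realize every effectively analytic subset of the cube. Consequently, no algorithm or Borel transformation reduces the general problem exactly to problems of the relaxed form. In the staff model of [1], equivalence already fails with two stations and one team. It remains open how few inputs and state constraints suffice for universality, and whether mobility networks alone can exhibit it.
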